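# On a Short Proof and a Correction of the Finite-Step Theorem for the Elementary Chirp Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Mittal, Kundu and Mitra refine an estimator of the frequency rate of a one component elementary chirp by a weighted update. Their main theorem asserts that the update turns an error $O_p(N^{-2-\delta})$ into $O_p(N^{-2-2\delta})$ if $0<\delta\le\frac14$, and gives asymptotic normality at rate $N^{-5/2}$ if $\frac14<\delta\le\frac12$. We give a short proof based on a single first order Taylor inequality. The proof also shows that the theorem is false as stated for general weights, because the step size is wrong. With the step size and the limiting variance corrected, we prove both parts for every positive continuous weight and the whole range of $\delta$, under the original error assumptions and without their fourth moment condition. We also determine exactly when the uncorrected statement holds. For several components whose frequency rates differ by irrational multiples of $\pi$, the same conclusions hold for a joint update, whereas the normal limit claimed for the sequential update can fail.

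*Keywords:* Elementary chirp, frequency rate, one-step estimator, weighted least squares, asymptotic normality.

## 1. Introduction

This paper concerns observations of the form

$$y(t)=\sum_{k=1}^{p}A_k^0e^{i\beta_k^0t^2}+\epsilon(t);\quad t=1,\dots,N. \tag{1}$$

The non-zero complex amplitudes $A_k^0$ and the frequency rates $\beta_k^0\in(0,2\pi)$ are unknown, $p$ is known, and $\epsilon(t)$ is noise. Model (1) is called the one component elementary chirp (OCEC) model when $p=1$, and the multiple component elementary chirp (MCEC) model in general.

Finite-step algorithms replace non-linear optimization by a few explicit updates of a rough initial estimator. Bai, Rao, Chow and Kundu [1] gave such an algorithm for superimposed exponentials, and Mittal, Grover, Kundu and Mitra [3] gave one for model (1). Mittal, Kundu and Mitra studied weighted least squares estimators (WLSEs) in [5] and introduced a weighted finite-step algorithm in [4]. The main result of [4] is its Theorem 1, which describes one update in the OCEC model. Its Theorem 3 is the MCEC version.

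The proof in [4] expands two signal sums and two noise sums separately. It carries the noise expansions to an order $L>1/\delta$, and it uses three lemmas from other papers. The same high order expansion appears in the work of Nandi and Kundu [6] on sinusoids.

Our proof rests on the observation that the theorem allows a remainder as large as the square of the rescaled initial error. A first order expansion is therefore enough. Its remainder can be bounded by absolute values, for signal and noise together. The only probabilistic tools needed are Markov's inequality, Slutsky's theorem and the Lindeberg–Feller central limit theorem.

**Theorem 1 of [4] cannot be proved as stated, since it is false.** It fails for all four non-constant weights used in the simulations of [4]. What we prove is the following.

- After one constant in the update is changed, both parts of the theorem hold for all the weights, errors and initial estimators allowed in [4]. The limiting variance becomes that of the WLSE (Theorem 1).
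- The same calculation gives a necessary and sufficient condition for the original statement, and so proves it in every case in which it is true (Theorem 2).
- If the frequency rates differ by irrational multiples of $\pi$, the argument extends to a joint update for the MCEC model (Theorem 3). The sequential statement of [4] can fail even under this condition and with a constant weight (Theorem 4).

The ingredients are classical. Linearizing a single update is Le Cam's one-step method [11, Section 5.7], and the improvement of rates by finitely many Newton steps was studied by Robinson [9]. Centring the time variable to decouple parameters is standard in chirp estimation; see, for example, [12]. Our joint update adapts the linearized sinusoidal fits of Valin et al. [10] and of Pantazis, Rosec and Stylianou [7]. The two facts on quadratic exponential sums used for the MCEC model go back to Hardy and Littlewood [2], and we include their standard proofs.

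Section 2 treats the OCEC model, Section 3 treats the MCEC model, and Section 4 concludes. The proofs are in the appendices.

## 2. OCEC Model

In this section

$$y(t)=A^0e^{i\beta^0t^2}+\epsilon(t);\quad t=1,\dots,N,\qquad A^0\neq0. \tag{2}$$

**Assumption 1.** *The $\epsilon(t)$ are independent and identically distributed. Their real and imaginary parts are independent, each with mean $0$ and variance $\sigma^2/2\in(0,\infty)$.*

**Assumption 2.** *The weight function $w$ is continuous and strictly positive on $[0,1]$.*

These are the assumptions of [4], except that we do not require fourth moments.

### 2.1. Robust Efficient Algorithm

As in [4], put $c_{k+1}=\int_0^1s^kw(s)\,ds$, $d_{k+1}=\int_0^1s^kw^2(s)\,ds$, and

$$P_N^\beta=\sum_{t=1}^N y(t)\,w\Big(\frac tN\Big)\Big(t^2-\frac{N^2}{3}\Big)e^{-i\beta t^2},\qquad Q_N^\beta=\sum_{t=1}^N y(t)\,w\Big(\frac tN\Big)e^{-i\beta t^2}.$$

The update of an initial estimator $\tilde\beta$ with step size $g$ is

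$$\breve\beta=\tilde\beta+\frac{g}{N^4}\operatorname{Im}\bigg(\frac{P_N^{\tilde\beta}}{Q_N^{\tilde\beta}}\bigg). \tag{3}$$

Whenever an update in this paper is undefined, we keep the initial estimator. The proofs show that the probability of this event tends to zero.

For $N\ge2$, write weighted averages as

$$\langle f\rangle=\sum_{t=1}^N\omega_tf(t),\qquad \omega_t=\frac{w(t/N)}{\sum_{j=1}^Nw(j/N)},$$

and define

$$m_N=\langle t^2/N^2\rangle,\qquad x(t)=t^2/N^2-m_N,\qquad v_N=\langle x^2\rangle .$$

Then $\langle1\rangle=1$, $\langle x\rangle=0$, $|x|\le1$ and $\max_t\omega_t=O(N^{-1})$. By convergence of Riemann sums,

$$m_N\to\frac{c_3}{c_1},\qquad v_N\to v=\frac{c_1c_5-c_3^2}{c_1^2}.$$

Here $v>0$, since it is the variance of $s^2$ under the density $w(s)/c_1$. Finally, let

$$V(A)=\sigma^2\,\frac{c_1^2d_5-2c_1c_3d_3+c_3^2d_1}{2\,(c_1c_5-c_3^2)^2\,|A|^2}. \tag{4}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\tilde\beta-\beta^0=O_p(N^{-2-\delta})$ with $\delta\in(0,\frac12]$. Then the update (3) with $g=1/v_N$ satisfies*

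*(a) $\breve\beta-\beta^0=O_p(N^{-2-2\delta})$ if $\delta\le\frac14$;*

*(b) $N^{5/2}(\breve\beta-\beta^0)\xrightarrow{d}\mathcal N\big(0,V(A^0)\big)$ if $\delta>\frac14$.*

*Proof.* See Appendix A.

The step size $1/v_N$ depends only on $w$ and $N$. The variance (4) is that of the WLSE [5], as quoted in equation (8) of [4].

The proof allows $\tilde\beta$ to depend on the data in any way, so it covers the three-step scheme of [4]. Start from an estimator with error $O_p(N^{-2})$, and apply the corrected update with sample sizes $\lceil N^{8/9}\rceil$, $\lceil N^{80/81}\rceil$ and $N$. The first two steps give errors $O_p(N^{-20/9})$ and $O_p(N^{-200/81})$, and the third gives the limit in (b).

### 2.2. The Original Step Size

Theorem 1 of [4] assumes $3c_5\ne c_3$ and asserts (a) and (b) with the step size and limiting variance

$$g_0=\frac{3c_1}{3c_5-c_3},\qquad V_0=\sigma^2\,\frac{d_1+9d_5-6d_3}{2\,(3c_5-c_3)^2\,|A^0|^2}.$$

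We call this the *original statement*. Its validity depends only on the deterministic sequence

$$\rho_N=1-g_0v_N\ \longrightarrow\ \rho=\frac{c_3\,(3c_3-c_1)}{c_1\,(3c_5-c_3)}. \tag{5}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $3c_5\neq c_3$, and fix $\delta\in(0,\frac12]$. The original statement holds for all $\tilde\beta$ with $\tilde\beta-\beta^0=O_p(N^{-2-\delta})$ if and only if*

$$\rho_N=O(N^{-\delta})\ \text{ when }\delta\le\tfrac14,\qquad \rho_N=o(N^{\delta-1/2})\ \text{ when }\delta>\tfrac14. \tag{6}$$

*In particular, it fails for every $\delta$ if $c_1\ne3c_3$. It holds for every $\delta$ if $c_1=3c_3$ and $w$ is Hölder continuous with exponent $\frac14$.*

*Proof.* See Appendix A.

The constant weight has $c_1=3c_3$, so the unweighted theorem is true and is covered by our proof. For the four non-constant weights in Section 4.1 of [4], the values of $3c_3-c_1$ are $\frac1{60}$, $-\frac1{60}$, $\frac1{10}$ and $-\frac1{15}$. For example, $w(s)=s^2-s+0.26$ has

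$$c_1=\frac7{75},\qquad c_3=\frac{11}{300},\qquad c_5=\frac{74}{2625},\qquad \rho=\frac{275}{2012}\approx0.137 .$$

For this weight the original update multiplies the leading part of the initial error by about $0.137$. It reduces that error, but does not improve its order.

The gap in [4] occurs when the imaginary part is taken. The expansion of $P_N^{\tilde\beta}$ there contains the term $A^0N^3(c_3-c_1/3)$, which is then dropped. However, $Q_N^{\tilde\beta}/A^0$ is not real. The dropped term contributes $\rho(\tilde\beta-\beta^0)$ to the update, to first order.

## 3. MCEC Model

For model (1), [4] requires only that the frequency rates be distinct. This does not ensure identifiability. Checking even and odd $t$ separately gives

$$2e^{i\beta t^2}+e^{i(\beta+\pi/2)t^2}=\tfrac{5+i}{2}\,e^{i\beta t^2}+\tfrac{1-i}{2}\,e^{i(\beta+\pi)t^2}.$$

We use the following stronger condition, which holds for almost every choice of frequency rates.

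**Assumption 3.** *For $j\ne k$, the number $(\beta_j^0-\beta_k^0)/\pi$ is irrational.*

### 3.1. Joint Robust Efficient Algorithm

Given $\tilde\beta_1,\dots,\tilde\beta_p$, let $\hat a_k,\hat b_k\in\mathbb C$ solve the linear least squares problem

$$\min_{a,b}\ \Big\langle\Big|y-\sum_{k=1}^p(a_k+b_kx)\,e^{i\tilde\beta_kt^2}\Big|^2\Big\rangle,$$

and put

$$\breve\beta_k=\tilde\beta_k+N^{-2}\operatorname{Im}\big(\hat b_k/\hat a_k\big). \tag{7}$$

For $p=1$, this is exactly (3) with $g=1/v_N$.

**Theorem 3.** *Let Assumptions 1, 2 and 3 hold, and let $\tilde\beta_k-\beta_k^0=O_p(N^{-2-\delta})$ for $k=1,\dots,p$, with $\delta\in(0,\frac12]$. Then, for each $k$, the update (7) satisfies*

*(a) $\breve\beta_k-\beta_k^0=O_p(N^{-2-2\delta})$ if $\delta\le\frac14$;*

*(b) $N^{5/2}(\breve\beta_k-\beta_k^0)\xrightarrow{d}\mathcal N\big(0,V(A_k^0)\big)$ if $\delta>\frac14$.*

*Proof.* See Appendix B.

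Thus each component has the same limiting distribution as it would have on its own. No ordering of the amplitudes is needed.

### 3.2. Sequential Robust Efficient Algorithm

The sequential algorithm of [4] begins by applying (3) to the raw data, with $\tilde\beta=\tilde\beta_1$. The next result explains why we replace it by (7).

**Theorem 4.** *Let $p=2$ and $w\equiv1$, and let Assumptions 1 and 3 hold. Fix complex numbers with $|A|>|B|>0$. For at least one of the choices $(A_1^0,A_2^0)=(A,B)$ and $(A_1^0,A_2^0)=(A,iB)$, the following is true. If $\tilde\beta_1-\beta_1^0=O_p(N^{-5/2})$ and $\breve\beta_1$ is given by (3) with $g=g_0$ or $g=1/v_N$, then $N^{5/2}(\breve\beta_1-\beta_1^0)$ does not converge to a normal distribution with mean zero.*

*Proof.* See Appendix B.

Hence Theorem 3(b) of [4] fails for a reason unrelated to the step size. For infinitely many $N$, the component that has not yet been removed causes a bias at least of the order of the noise.

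## 4. Conclusion

One first order inequality proves the corrected OCEC theorem and determines when the original statement is valid. The correct step size is the reciprocal of the weighted variance of $t^2/N^2$, and it gives the asymptotic variance of the WLSE. Under Assumption 3, the argument extends to the MCEC model when the components are updated jointly. We have not examined the results of [4] on amplitude estimation.

## Appendix A. OCEC Model

***Proof of Theorem 1:*** Put

$$u=N^2(\tilde\beta-\beta^0)=O_p(N^{-\delta}),\qquad \eta(t)=\frac{\epsilon(t)e^{-i\beta^0t^2}}{A^0},\qquad z=1+\eta,\qquad \xi_N=\operatorname{Im}\langle x\eta\rangle .$$

We have $E\langle|\eta|\rangle\le\sigma/|A^0|$ and $E|\langle x^r\eta\rangle|^2\le\sigma^2|A^0|^{-2}\sum_t\omega_t^2=O(N^{-1})$. By Markov's inequality,

$$\langle|\eta|\rangle=O_p(1),\qquad \langle x^r\eta\rangle=O_p(N^{-1/2}),\quad r=0,1,2. \tag{A.1}$$

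*Step 1: centring.* We have $y(t)e^{-i\tilde\beta t^2}=A^0e^{-ium_N}z(t)e^{-iux(t)}$ and $t^2-N^2/3=N^2\big(x(t)+m_N-\frac13\big)$. The factor $A^0e^{-ium_N}$ cancels in $P_N^{\tilde\beta}/Q_N^{\tilde\beta}$, and the real constant $m_N-\frac13$ does not affect the imaginary part. So (3) reads

$$N^2(\breve\beta-\beta^0)=u+g\operatorname{Im}\frac{\langle xz\,e^{-iux}\rangle}{\langle z\,e^{-iux}\rangle}. \tag{A.2}$$

*Step 2: linearization.* For real $\phi$ we have $|e^{-i\phi}-1+i\phi|\le\phi^2/2$. Since $|x|\le1$, every sequence $f$ satisfies

$$\big|\langle fe^{-iux}\rangle-\langle f\rangle+iu\langle xf\rangle\big|\le\tfrac12u^2\langle|f|\rangle . \tag{A.3}$$

This holds for each outcome, so the dependence between $u$ and the noise plays no role.

Apply (A.3) with $f=z$ and $f=xz$. Because $\delta\le\frac12$, both $u$ and the averages $\langle x^r\eta\rangle$ are $O_p(N^{-\delta})$, and a product of two of them is $O_p(N^{-2\delta})$. Using $\langle x\rangle=0$ and $\langle x^2\rangle=v_N$, we get

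$$\langle z\,e^{-iux}\rangle=1+O_p(N^{-\delta}),\qquad \langle xz\,e^{-iux}\rangle=\langle x\eta\rangle-iuv_N+O_p(N^{-2\delta}).$$

The second expression is $O_p(N^{-\delta})$, so dividing it by the first changes it by $O_p(N^{-2\delta})$. Hence, for any bounded sequence of step sizes $g$,

$$\boxed{\,N^2(\breve\beta-\beta^0)=(1-gv_N)\,u+g\,\xi_N+O_p(N^{-2\delta}).\,} \tag{A.4}$$

For $g=1/v_N$ the first term vanishes. If $\delta\le\frac14$, then $\xi_N=O_p(N^{-1/2})=O_p(N^{-2\delta})$, which proves (a).

*Step 3: the normal limit.* The variable $\sqrt N\xi_N=\sum_t\sqrt N\omega_tx(t)\operatorname{Im}\eta(t)$ is a sum of independent terms with mean zero. The real and imaginary parts of $\epsilon(t)$ have covariance matrix $\frac{\sigma^2}{2}I$, which is unchanged by rotation. Thus $\operatorname{Im}\eta(t)$ has variance $\sigma^2/(2|A^0|^2)$, and

$$\operatorname{Var}(\sqrt N\xi_N)=\frac{\sigma^2}{2|A^0|^2}\,N\sum_t\omega_t^2x(t)^2\ \longrightarrow\ \frac{\sigma^2}{2|A^0|^2c_1^2}\int_0^1w^2(s)\Big(s^2-\frac{c_3}{c_1}\Big)^2ds=v^2V(A^0).$$

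The $t$-th term has modulus at most $C|\epsilon(t)|/\sqrt N$ for a constant $C$. The Lindeberg sum at level $\gamma>0$ is therefore at most $C^2E\big[|\epsilon(1)|^2\mathbf 1\{C|\epsilon(1)|>\gamma\sqrt N\}\big]$, which tends to zero. Hence

$$\sqrt N\,\xi_N/v\xrightarrow{d}\mathcal N\big(0,V(A^0)\big). \tag{A.5}$$

If $\delta>\frac14$, the remainder in (A.4) is $o_p(N^{-1/2})$, and (b) follows. ∎

***Proof of Theorem 2:*** Take $g=g_0$ in (A.4), so that its first term is $\rho_Nu$.

Suppose that (6) holds. For $\delta\le\frac14$ we have $\rho_Nu=O_p(N^{-2\delta})$, which gives (a). For $\delta>\frac14$ we have $\rho_Nu=o_p(N^{-1/2})$ and $\rho=0$. Then $g_0=1/v$ and $c_1=3c_3$, and substitution in (4) gives $V(A^0)=V_0$. Part (b) follows from (A.5).

Conversely, suppose that the original statement holds. If $\tilde\beta$ satisfies its hypothesis, so does $\tilde\beta+N^{-2-\delta}$. By (A.4), their updates $\breve\beta$ and $\breve\beta'$ satisfy

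$$N^2(\breve\beta'-\breve\beta)=\rho_NN^{-\delta}+O_p(N^{-2\delta}).$$

For $\delta\le\frac14$ the left side is $O_p(N^{-2\delta})$, so $\rho_N=O(N^{-\delta})$.

For $\delta>\frac14$, the variables $N^{5/2}(\breve\beta'-\beta^0)$ and $N^{5/2}(\breve\beta-\beta^0)$ have the same normal limit and differ by $\rho_NN^{1/2-\delta}+o_p(1)$. By tightness, $\rho_NN^{1/2-\delta}$ is bounded. Each of its limit points is zero, because a normal distribution is not invariant under a non-zero shift. This proves (6).

Finally, (6) forces $\rho=0$, which by (5) means $c_1=3c_3$. If $w$ is Hölder continuous with exponent $\frac14$, the Riemann sums for $c_1,c_3,c_5$ have error $O(N^{-1/4})$. When also $c_1=3c_3$, this gives $\rho_N=O(N^{-1/4})$, which implies (6) for every $\delta$. ∎

## Appendix B. MCEC Model

We first show that, for irrational $\theta/\pi$,

$$\langle x^re^{i\theta t^2}\rangle\to0,\qquad r=0,1,2. \tag{B.1}$$

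The argument is van der Corput's; see also [8]. Let $E_N=N^{-1}\sum_{t=1}^Ne^{i\theta t^2}$. For a fixed positive integer $H$,

$$E_N=\frac1N\sum_{t=1}^N\frac1H\sum_{h=1}^He^{i\theta(t+h)^2}+O(H/N).$$

By the Cauchy–Schwarz inequality, the squared modulus of the main term is at most

$$\frac1{H^2}\sum_{h,h'=1}^H\Big|\frac1N\sum_{t=1}^Ne^{2i\theta(h-h')t}\Big|.$$

This tends to $1/H$, since the geometric sums with $h\ne h'$ are bounded. As $H$ is arbitrary, $E_N\to0$.

It follows that $N^{-1}\sum_t\varphi(t/N)e^{i\theta t^2}\to0$ for step functions $\varphi$, and by uniform approximation for continuous $\varphi$. Taking $\varphi(s)=w(s)s^{2l}$ for $l=0,1,2$ gives (B.1).

***Proof of Theorem 3:*** Put

$$u_k=N^2(\tilde\beta_k-\beta_k^0),\qquad \eta_k(t)=\frac{\epsilon(t)e^{-i\beta_k^0t^2}}{A_k^0},\qquad f_k(t)=e^{i\beta_k^0t^2}e^{iu_kx(t)}.$$

Since $f_k=e^{-iu_km_N}e^{i\tilde\beta_kt^2}$, replacing $e^{i\tilde\beta_kt^2}$ by $f_k$ in the regression multiplies $\hat a_k$ and $\hat b_k$ by the same factor. This leaves (7) unchanged, so we use the regressors $f_k$ and $xf_k$.

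Their Gram matrix $G$ has diagonal blocks $\operatorname{diag}(1,v_N)$. Its other entries have the form

$$\langle x^rf_j\bar f_k\rangle=\langle x^re^{i(\beta_j^0-\beta_k^0)t^2}\rangle+O(|u_j-u_k|)=o_p(1),\qquad j\ne k,$$

by (B.1). So $G$ is invertible with probability tending to one, and

$$G^{-1}=\operatorname{diag}(1,v^{-1},\dots,1,v^{-1})+o_p(1).$$

Writing $e^{i\beta_k^0t^2}=f_ke^{-iu_kx}$ and expanding to first order gives

$$y=\sum_{k=1}^pA_k^0(1-iu_kx)f_k+\epsilon+R,\qquad \max_t|R(t)|\le\tfrac12\sum_k|A_k^0|u_k^2=O_p(N^{-2\delta}).$$

By the normal equations, the vector $(\hat a_k-A_k^0,\ \hat b_k+iu_kA_k^0)_{k\le p}$ equals $G^{-1}$ times the vector with entries

$$\langle(\epsilon+R)\,x^r\bar f_k\rangle=A_k^0\langle x^r\eta_k\rangle+O_p(N^{-2\delta}),\qquad r=0,1.$$

This equality follows from (A.1) and (A.3), applied with $f=x^r\eta_k$. Hence

$$\frac{\hat a_k}{A_k^0}=1+O_p(N^{-\delta}),\qquad \frac{\hat b_k}{A_k^0}=-iu_k+\frac{\langle x\eta_k\rangle}{v}+o_p(N^{-1/2})+O_p(N^{-2\delta}).$$

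The second expression is $O_p(N^{-\delta})$. Dividing it by the first and substituting in (7), we obtain

$$N^2(\breve\beta_k-\beta_k^0)=v^{-1}\operatorname{Im}\langle x\eta_k\rangle+o_p(N^{-1/2})+O_p(N^{-2\delta}).$$

Parts (a) and (b) follow from (A.1) and (A.5), applied to $\eta_k$. ∎

***Proof of Theorem 4:*** Let $\theta=\beta_2^0-\beta_1^0$ and $L_N=\langle xe^{i\theta t^2}\rangle$. We first show that $\sqrt NL_N\not\to0$.

Since $w\equiv1$,

$$C_N:=N^3L_N=\sum_{t=1}^Nt^2e^{i\theta t^2}-\frac{N(N+1)(2N+1)}{6}E_N .$$

Using $e^{i\theta n^2}=nE_n-(n-1)E_{n-1}$, we find for $n\ge2$ that

$$C_n-C_{n-1}=h_n(E_n-E_{n-1}),\qquad h_n=\frac{n(n-1)(4n+1)}6 .$$

Suppose that $\sqrt NL_N\to0$, that is, $C_n=o(n^{5/2})$. Since $E_n\to0$ and $h_n^{-1}-h_{n+1}^{-1}=O(n^{-4})$, summation by parts gives

$$E_N=\frac{C_N}{h_{N+1}}-\sum_{n>N}C_n\Big(\frac1{h_n}-\frac1{h_{n+1}}\Big)=o(N^{-1/2}). \tag{B.2}$$

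Consecutive continued fraction convergents of $\theta/2\pi$ have coprime denominators. So there are reduced fractions $l/q$, with $q$ odd and arbitrarily large, such that $|\theta/2\pi-l/q|<q^{-2}$. For odd $q$ coprime to $l$, the Gauss sum $\sum_{t=1}^qe^{2\pi ilt^2/q}$ has modulus $\sqrt q$. Its terms are $e^{i\theta t^2}$ multiplied by $e^{i(2\pi l/q-\theta)t^2}$, a factor of total variation at most $2\pi$ on $1\le t\le q$. Summation by parts therefore gives

$$\sqrt q\le(1+2\pi)\max_{n\le q}n|E_n| .$$

By (B.2) the right side is $o(\sqrt q)$, a contradiction. Thus $\sqrt N|L_N|$ is bounded away from zero along a subsequence.

Let $\alpha=A_2^0/A_1^0$. For one of the two choices of amplitudes, $|\operatorname{Im}(\alpha L_N)|\ge|\alpha L_N|/\sqrt2$ holds infinitely often along this subsequence. Fix that choice. Pass to a further subsequence on which the inequality holds and

$$D_N:=v^{-1}\sqrt N\operatorname{Im}(\alpha L_N)\to D\in[-\infty,\infty]\setminus\{0\}.$$

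Define $u$, $\eta$ and $\xi_N$ as in Appendix A for the first component, so that $u=O_p(N^{-1/2})$. Identity (A.2) now holds with $z=1+\eta+\alpha e^{i\theta t^2}$. By (A.1), (A.3) and (B.1), its denominator is $1+o_p(1)$ and its numerator is

$$\langle x\eta\rangle+\alpha L_N-iuv_N+o_p(N^{-1/2}).$$

Both step sizes tend to $1/v=45/4$. Along the subsequence, therefore,

$$N^{5/2}(\breve\beta_1-\beta_1^0)=\sqrt N\,\xi_N/v+D_N\big(1+o_p(1)\big)+o_p(1).$$

By (A.5), this converges to a normal distribution with mean $D\ne0$ if $D$ is finite, and it is not tight otherwise. ∎
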